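# The Quantization Threshold of Accelerated Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAQ (Youn, Kumar and Abernethy, 2022) runs accelerated local steps on $M$ workers and uploads quantized increments of its two iterates. Its guarantees require a side condition that ties the quantizer's relative variance $q$ to the square of the condition number $\kappa$. We determine the true condition, up to absolute constants. Let $h$ be the nominal contraction per round, which is roughly the inverse of the number of rounds. FedAQ converges on every smooth strongly convex objective if $q/M\lesssim h+1/(\kappa h)$, and it can diverge exponentially if $q/M\gtrsim h+1/(\kappa h)$. This threshold is not monotone. Once $q/M\gtrsim\kappa^{-1/2}$, there is an intermediate range of round counts in which FedAQ is unstable, so communicating more often can destroy convergence. We also find the threshold for quadratics, where this range opens only at $q/M\asymp\kappa^{-1/4}$. Finally, we give a variant that uploads one vector instead of two and reaches linear speedup in the round count of the unquantized method, for every $\kappa$.

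## 1 Introduction

Communication is often the main cost of federated learning. Workers can lower it by taking several local steps between synchronizations, or by quantizing what they send. For homogeneous strongly convex problems, federated averaging attains a linear speedup in the number of workers $M$ with $\tilde{\mathcal O}(M)$ rounds (Khaled et al., 2020). Reisizadeh et al. (2020) and Haddadpour et al. (2021) analyze quantized versions. FedAC (Yuan and Ma, 2020) accelerates the local steps and needs only $\tilde{\mathcal O}(M^{1/3})$ rounds, but it synchronizes two iterates. FedAQ (Youn et al., 2022) quantizes the increments of both and keeps the exponent $1/3$.

These counts treat the condition number $\kappa=L/\mu$ as a constant, although a large $\kappa$ is the usual reason to accelerate. Let $\gamma$ be FedAQ's larger step size, $\tau$ the number of local steps, and $q$ the relative variance of the quantizer. Put

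$$h=\gamma\mu\tau,\qquad \omega=q/M .$$

Both convergence theorems of Youn et al. assume $\omega\lesssim1/(\kappa^2h)$, in their conditions (10) and (32). Their Appx. F.4 names the two quantized updates as the main obstacle in the analysis. We ask whether the obstacle is real: *how much quantization can FedAQ tolerate, and does it need its second message?*

| Algorithm | Tolerated $\omega$ | Vectors uploaded | Rounds for linear speedup at $q=1$ |
|---|---|---|---|
| FedAC (Yuan and Ma) | no quantization | 2 | $K_0$ (unquantized) |
| FedAQ (Youn et al., Cor. F.8) | $\frac1{\kappa^2h}$ | 2 | $\kappa^{2/3}M^{1/3}+\kappa^{3/2}+\kappa^2/M$ |
| **FedAQ** (Theorems 4.1, 5.1) | $h+\frac1{\kappa h}$, tight | 2 | $K_0+\kappa/M$ |
| **One-message FedAQ** (Theorem 4.2) | $1+\frac1{\kappa h}$, for $\kappa h^2\lesssim1$ | 1 | $K_0$ |

Table 1: Here $K_0=\min\{\sqrt{\kappa M},\,\kappa^{2/3}M^{1/3}\}$. The last column gives sufficient round counts, without logarithms, for $M$ above an absolute constant.

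Our contributions are as follows.

1. We show that FedAQ's threshold is $\omega_*=h+1/(\kappa h)$. This improves the known condition by a factor of order $\kappa+\kappa^2h^2$, and a matching example diverges. FedAQ is therefore safe at all admissible step sizes if and only if $q/M\lesssim\kappa^{-1/2}$.

2. For quadratics, the threshold is $\omega_*+\sqrt{\omega_*}$. Above it, ordinary random sparsification diverges in two dimensions. Since the two thresholds differ, an analysis of quadratics overstates FedAQ's tolerance by up to $\kappa^{1/4}$.

3. We give a one-message variant with the same local updates. It halves the uplink and removes the quantization term from the round count.

## 2 Problem setup

We minimize $F(w)=\mathbb E_\xi f(w;\xi)$ over $\mathbb R^d$. All $M$ workers draw independent samples from the same distribution, and all take part in every round.

### 2.1 Assumptions

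**Assumption 2.1.** $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$. Different calls to $Q$ use independent randomness.

**Assumption 2.2.** $F$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.3.** $\nabla f(w;\xi)$ has mean $\nabla F(w)$ and variance at most $\sigma^2$.

**Assumption 2.4.** $\gamma L\le c_0$ and $h\le c_0$, for a small absolute constant $c_0$.

These hold throughout. Youn et al. also impose the last one, with larger constants.

### 2.2 Notation

There are $K$ rounds and $T=K\tau$ steps per worker. The minimizer is $w^*$, with value $F^*$, and $\Delta_0=F(w_0)-F^*$. We write $\operatorname{avg}$ for the average over workers. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants.

## 3 FedAQ and its one-message variant

### 3.1 Accelerated local updates

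Each worker holds $z=(w^{\rm ag},w)$, initially $(w_0,w_0)$. A local step is

$$w^{\rm md}=\beta^{-1}w+(1-\beta^{-1})w^{\rm ag},\qquad g=\nabla f(w^{\rm md};\xi),$$
$$w^{\rm ag}\leftarrow w^{\rm md}-\eta g,\qquad w\leftarrow(1-\alpha^{-1})w+\alpha^{-1}w^{\rm md}-\gamma g .$$

We write this as $z\leftarrow Az-Bg$, with $A\in\mathbb R^{2\times2}$ and $B=(\eta,\gamma)^\top$.

Youn et al. set $\gamma=\max\{\sqrt{\eta/(\mu\tau)},\eta\}$. For $h<1$, this says $\eta=\gamma h$. Their two parameter condition sets are

$$\alpha=\frac1{\gamma\mu},\qquad\beta=\alpha+1,\tag{1}$$
$$\alpha=\frac3{2\gamma\mu}-\frac12,\qquad\beta=\frac{2\alpha^2-1}{\alpha-1}.\tag{2}$$

All our results hold for both sets.

### 3.2 Communication with quantization

In FedAQ, every worker starts round $k$ from the server's state $(w_k^{\rm ag},w_k)$ and takes $\tau$ steps. The server then sets

$$w^{\rm ag}_{k+1}=w^{\rm ag}_k+\operatorname{avg}Q(w^{{\rm ag},m}_{k,\tau}-w^{\rm ag}_k),\qquad w_{k+1}=w_k+\operatorname{avg}Q(w^m_{k,\tau}-w_k).$$

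Our variant sends only the combination $s(z)=w^{\rm ag}-hw$, which satisfies $s(B)=0$. Workers keep their own states $z^m$ between rounds. The server keeps a state $z^0$, also initially $(w_0,w_0)$, that sees no gradients. Let $R=A^\tau B/s(A^\tau B)\in\mathbb R^2$.

**Algorithm 1 (One-message FedAQ).** In each round:

1. Each worker takes $\tau$ local steps. The server sets $z^0\leftarrow A^\tau z^0$.
2. Worker $m$ uploads $Q\big(s(z^m)-s(z^0)\big)$.
3. The server adds the average upload to $s(z^0)$ and broadcasts the result $\hat s$.
4. Each party $m=0,\dots,M$ sets $z^m\leftarrow z^m+R\,\big(\hat s-s(z^m)\big)$.

The output is $\hat w=\hat s/(1-h)$, using the last broadcast.

The prediction $s(z^0)$ is known one round ahead and can accompany the preceding broadcast. The downlink then carries two vectors, as in FedAQ.

## 4 Convergence analysis

The earlier analyses use potentials that contain $F(w^{\rm ag})$. A centered error $\zeta$ in $w^{\rm ag}$ then costs up to $L\|\zeta\|^2$, even when the next round repairs most of it. We instead use the Moreau envelope $F_\lambda(y)=\min_o\{F(o)+\|o-y\|^2/(2\lambda)\}$, evaluated slightly behind the query point:

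$$\Psi=F_\lambda\big(w^{\rm md}-\theta(w-w^{\rm md})\big)-F^*+\frac{r\mu}2\|w-w^*\|^2,\qquad \theta\asymp h,\quad\lambda\asymp\frac{h^2}\mu,\quad r\asymp1 .$$

The proof has three steps. First, a round of local updates contracts $\Psi$ by $1-ch$, up to gradient noise. Second, $F_\lambda$ has smoothness of order $\min\{L,\mu/h^2\}$, so quantization adds at most $C\omega\min\{\kappa h^2,1\}\Psi$. Third, comparing these two effects gives $\omega_*$. Define

$$\mathcal B=e^{-chK}\Delta_0+\gamma\sigma^2\Big(\frac{1+q}M+\chi\Big),\qquad\chi=\min\{1,\kappa h^2,\kappa^2h^3\}.$$

**Theorem 4.1.** *If $\omega\le c\,\omega_*$, FedAQ yields*

$$\mathbb E\Big[\mu\|w_K^{\rm ag}-w^*\|^2+\frac{F(w_K^{\rm ag})-F^*}{1+\kappa h^2}\Big]\le C\mathcal B .$$

**Theorem 4.2.** *If $\kappa h^2\le c$ and $\omega\le c\,(1+\frac1{\kappa h})$, Algorithm 1 yields $\mathbb EF(\hat w)-F^*\le C\mathcal B$.*

The proofs are in Appx. C and F. The restriction $\kappa h^2\le c$ excludes only a range where $\chi\asymp1$, in which $\mathcal B$ gives no speedup.

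**Corollary 4.3.** *Let $\sigma>0$ and $\iota=\log(e+\mu MT\Delta_0/\sigma^2)$. Take $\gamma=C_1\iota/(\mu T)$ for a large absolute constant $C_1$, and assume $T\ge C\iota\kappa$. The expected suboptimality is $\mathcal O\big(\frac{\iota(1+q)\sigma^2}{\mu MT}\big)$ for*

- *FedAQ, if $K\ge C\iota\,(K_0+q\kappa/M)$;*
- *Algorithm 1, if $K\ge C\iota K_0$ and $q\le cM$.*

*Proof.* We have $h=C_1\iota/K$, so $e^{-chK}\Delta_0\le\sigma^2/(\mu MT)$. The bound $K\ge C\iota K_0$ gives $\chi\le1/M$ and $\kappa h^2\le c$. The bound $K\ge C\iota\omega\kappa$ gives $\omega\le c/(\kappa h)$. Now apply the two theorems. ∎

**Remark 4.4.** Theorem 4.1 also removes the term $q\kappa^3\sigma^2/(\mu MTK^2)$ from the rate of Youn et al. In addition, it gives the $K^{-3}$ rate under condition set (1). They found this set better in experiments, but proved only $K^{-2}$ for it.

## 5 Divergence analysis

The next results show that the threshold cannot be improved. The examples use exact gradients, so they satisfy Assumption 2.3 for every $\sigma$.

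**Theorem 5.1.** *Let $\kappa\ge C$, $\omega\ge C\omega_*$ and $K\ge1/h$. There are a dimension, an objective, a quantizer and a starting point $w_0\ne w^*$ for which FedAQ satisfies*

$$\mathbb EF(w_K^{\rm ag})-F^*\ge c\,2^{hK}\Delta_0 .\tag{3}$$

**Theorem 5.2.** *Suppose gradients are exact.*

*(a) If $F$ is quadratic and $\omega\le c(\omega_*+\sqrt{\omega_*})$, then FedAQ satisfies $\sum_{k\ge0}\mathbb E[F(w_k^{\rm ag})-F^*]<\infty$.*

*(b) Let $\kappa\ge C$ and $\omega\ge C(\omega_*+\sqrt{\omega_*})$. Let $Q$ keep each coordinate independently with probability $1/(1+q)$, multiplying it by $1+q$. There are a quadratic on $\mathbb R^2$ and a point $w_0\neq w^*$ for which (3) holds for all $K\ge1/h$.*

The proofs are in Appx. D and E. The idea is that the increment of $w^{\rm ag}$ consists mostly of momentum. Quantization throws part of it into a direction of high curvature, where it carries much more energy.

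If the curvature is high on one side only, the iterate rebounds and keeps this energy as new momentum. One quantization then closes a feedback loop, with gain about $\omega/\omega_*$. On a quadratic, the energy must pass through the quantizer again to return to a flat direction. For $\omega_*\le1$, the gain is then about $\omega^2/\omega_*$. Algorithm 1 breaks both loops, because the server predicts the momentum instead of receiving it.

**Remark 5.3.** Take $q\le M$ and the step size of Corollary 4.3. Up to the constants at its endpoints, FedAQ can diverge exactly in the window

$$\frac Mq\;\lesssim\;\frac K\iota\;\lesssim\;\frac{q\kappa}M .$$

For quadratics, the window is $(M/q)^2\lesssim K/\iota\lesssim(q/M)^2\kappa$. If $q=1$ and $\kappa\gg M^3$, the first window contains $K\asymp\iota K_0$. At that round count, for $M\ge C$, FedAQ can diverge while Algorithm 1 attains linear speedup with half the uploads.

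## A Related works

The closest works are Youn et al. (2022) and Yuan and Ma (2020), whose local updates and parameter sets we use. Yuan and Ma show that standard Nesterov acceleration can be exponentially sensitive to its starting point, and they choose FedAC's parameters to avoid this. Our divergence occurs with those parameters. Assran and Rabbat (2020) give a different divergence result for Nesterov's method, caused by finite-sum sampling.

Accelerated methods that compress gradients or gradient differences, together with lower bounds, appear in Li et al. (2020) and He et al. (2023a,b). Woodworth et al. (2021) study minimax rates with local steps and no compression. Our lower bounds concern FedAQ, and they do not apply to those methods. We do not claim that Algorithm 1 is minimax optimal: accelerated minibatch methods need only logarithmically many rounds in $M$.

Several tools are borrowed. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019) and, with momentum, in Mai and Johansson (2020). The direct gradient step on $w^{\rm ag}$ acts like the Hessian-driven damping of Alvarez et al. (2002). We treat averaged local gradients as an inexact oracle in the sense of Devolder et al. (2014). Appx. E is a mean-square small-gain argument (Lu and Skelton, 2002).

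Predictive and differential quantization are used by Yue et al. (2021) and by Lin, Kostina and Hassibi (2020). Recovering momentum from model updates appears in Ozfatura et al. (2020), Lin et al. (2021) and Lu et al. (2023). Step 4 of Algorithm 1 is a deadbeat observer, a standard device in digital control (Åström and Wittenmark, 1997).

## B Algorithm details

Both algorithms commute with translations. Dividing $f$ by $\mu$ and multiplying $\eta,\gamma$ by $\mu$ leaves the iterates unchanged. So in the proofs we take $w^*=0$, $F^*=0$, $\mu=1$ and $L=\kappa$. Then $h=\gamma\tau\ge\gamma$.

Write $u=w^{\rm ag}$, $v=w$, $x=w^{\rm md}$ and $D=v-x=(1-\beta^{-1})(v-u)$. A local step gives

$$u^+=u+\frac D{\beta-1}-\gamma hg,\qquad v^+=v-\gamma(bD+g),\qquad x^+=x+\gamma(pD-\rho g),\tag{4}$$

where $b=\frac1{\gamma\alpha}$, $p=\frac{1-1/\alpha}{\gamma\beta}$ and $\rho=h+\frac{1-h}\beta$.

In set (1), $\gamma\alpha=1$ and $\gamma\beta=1+\gamma$. In set (2), $\gamma\alpha=(3-\gamma)/2$ and $\gamma\beta=3+\mathcal O(\gamma)$. In both cases,

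$$\tfrac14\le p\le1,\qquad\tfrac23\le b\le1,\qquad h\le\rho\le2h,\qquad\tfrac\gamma4\le\tfrac1\beta\le\tfrac1{\beta-1}\le\gamma .$$

The gradient cancels in $s=u-hv$:

$$s^+=s+\Big(\frac1{\beta-1}+\gamma hb\Big)D.\tag{5}$$

We use the norm $|z|^2=h^{-2}\|u\|^2+\|v\|^2$, also for scalar pairs. By (4), $|Az-z|\lesssim|z|/\tau$. Hence $A^t$ has operator norm $\mathcal O(1)$ for $t\le\tau$. Also $|B|=\sqrt2\gamma$ and $\|s(z)\|\lesssim h|z|$.

## C Proof of Theorem 4.1

Define

$$\theta=\frac\rho2,\qquad\nu=\theta+2\theta^2,\qquad r=p+\frac{\theta b}{1+\theta},\qquad\lambda=\frac{\nu\theta}r,\qquad y=x-\theta D,$$
$$\Psi(z)=F_\lambda(y)+\frac r2\|v\|^2,\qquad\Lambda=\min\{\kappa,h^{-2}\},\qquad\mathcal V=\gamma^2\tau\sigma^2 .$$

Then $\theta,\nu\asymp h$, $\lambda\asymp h^2$, $\frac14\le r\le2$ and $h\Lambda\asymp1/\omega_*$. By (4),

$$y^+=y+\gamma\big((1+\theta)rD-\nu g\big).$$

Let $\Psi_k$ be the potential at the start of round $k$.

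**Lemma C.1.** *FedAQ satisfies*

$$\mathbb E\Psi_{k+1}\le(1-ch+C\omega h^2\Lambda)\,\mathbb E\Psi_k+C\mathcal V\Big(\frac{1+q}M+\chi\Big).$$

We prove four propositions and then the lemma.

We use these standard facts about the envelope. It is convex and $\frac{\kappa}{1+\lambda\kappa}$-smooth, and $\frac{\|y\|^2}{2(1+\lambda)}\le F_\lambda(y)\le F(y)$. If $N=\nabla F_\lambda(y)$ and $\hat y=y-\lambda N$, then $N=\nabla F(\hat y)$ and $F_\lambda(y)=F(\hat y)+\frac\lambda2\|N\|^2$.

**Proposition C.2.** *The function $\Psi$ is convex, and:*

*(a) $\Psi(z+\zeta)\le\Psi(z)+\langle\nabla\Psi(z),\zeta\rangle+C(\Lambda\|\zeta_u\|^2+\|\zeta_v\|^2)$.*

*(b) $\|u\|^2+\|v\|^2+\|D\|^2\lesssim\Psi$ and $\|N\|^2\lesssim\Lambda\Psi$.*

*(c) $F(o)\lesssim(1+\kappa h^2)\Psi$ for $o\in\{u,\ x,\ s(z)/(1-h)\}$.*

*Proof.* The point $y$ is a linear combination of $u$ and $v$, with coefficients $\mathcal O(1)$ and $\mathcal O(h)$. The envelope is convex and $C\Lambda$-smooth, and $\Lambda h^2\le1$. This gives convexity and (a).

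For (b), use $\|y\|^2+\|v\|^2\lesssim\Psi$ and $v-y=(1+\theta)D$. The bound on $N$ holds because $F_\lambda$ is nonnegative and $C\Lambda$-smooth.

Each point in (c) satisfies $\|o-\hat y\|\lesssim h\|D\|+h^2\|N\|\lesssim h\sqrt\Psi$. Smoothness and $\|N\|^2\le2\kappa F(\hat y)$ give $F(o)\le2F(\hat y)+\kappa\|o-\hat y\|^2$. ∎

**Proposition C.3.** *Consider $n$ workers with mean state $z$ and query points $x^m$. Put*

$$G=\operatorname{avg}\nabla F(x^m),\qquad\mathcal E=\operatorname{avg}\|x^m-x\|^2,\qquad\mathcal D=\Psi+h\|N\|^2+\vartheta\|N-G\|^2,$$

*where $\vartheta=\min\{1,\frac1{\kappa h}\}$ and $x,N,\Psi$ are computed from $z$. Conditionally on the past, one local step gives*

$$\mathbb E\Psi(z^+)\le\Psi(z)-c\gamma\mathcal D+\frac{C\gamma^2\sigma^2}n+C\gamma\min\Big\{\frac\kappa h,\kappa^2\Big\}\mathcal E .$$

*If $\kappa h^2\le1$, then $\mathcal D\gtrsim\Psi+(h+1/\kappa)\|G\|^2$.*

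*Proof.* The mean state follows (4), with $g$ of mean $G$ and variance at most $\sigma^2/n$. The expected first-order change of $\Psi$ is $\gamma I(G)$, where

$$I(G)=\langle N,(1+\theta)rD-\nu G\rangle-r\langle v,bD+G\rangle .$$

Let $H(o)=\operatorname{avg}[F(o)-F(x^m)-\langle\nabla F(x^m),o-x^m\rangle]$. This function is convex and $\kappa$-smooth, with $\nabla H=\nabla F-G$. It satisfies $H(o)\ge\frac12\|o-x\|^2$ and $H(x)\le\frac\kappa2\mathcal E$. Since $x-\hat y=\theta D+\lambda N$,

$$\langle N-G,\theta D+\lambda N\rangle\le H(x)-H(\hat y)\le\frac\kappa2\mathcal E-\frac{\|N-G\|^2}{2\kappa}.\tag{6}$$

We also have

$$\langle G,x\rangle=F(x)+H(0)-H(x)\ge F(x)+\tfrac12\|x\|^2-\tfrac\kappa2\mathcal E,$$
$$F(x)\ge F(\hat y)+\langle N,x-\hat y\rangle\ge F_\lambda(y)+\theta\langle N,D\rangle,$$
$$\langle v,D\rangle\ge\tfrac12\|v\|^2-\tfrac12\|x\|^2 .$$

Write $\langle v,G\rangle=\langle x,G\rangle+\langle D,G\rangle$ and insert these three bounds. As $b\le1$,

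$$I(G)\le r\langle N-G,D\rangle-\nu\langle N,G\rangle-rF_\lambda(y)-\frac{rb}2\|v\|^2+\frac{r\kappa}2\mathcal E .$$

Because $r\lambda/\theta=\nu$, the first two terms equal

$$\frac r\theta\langle N-G,\theta D+\lambda N\rangle-\nu\|N\|^2 .$$

So (6) gives

$$I(G)\le-c\mathcal D+C\kappa\mathcal E/h.\tag{7}$$

For the other term of the minimum, apply (7) to a single worker at $z$. Its gradient is $G_0=\nabla F(x)$, and its $\mathcal E$ is zero. We have

$$I(G)-I(G_0)=-\langle\nu N+rv,G-G_0\rangle,\qquad\|\nu N+rv\|^2\lesssim\Psi,\qquad\|G-G_0\|^2\le\kappa^2\mathcal E .$$

Moreover, $\vartheta\|N-G_0\|^2\ge\frac\vartheta2\|N-G\|^2-\|G-G_0\|^2$. Young's inequality now gives $I(G)\le-c\mathcal D+C\kappa^2\mathcal E$.

By Proposition C.2(a) and (4), the expected second-order change is at most

$$C\gamma^2\big(\Lambda\|D\|^2+\|G\|^2+\sigma^2/n\big)\le C\gamma^2\big(\kappa\mathcal D+\sigma^2/n\big),$$

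where we used $\vartheta\ge1/\kappa$. The first part is absorbed into $-c\gamma\mathcal D$, because $\gamma\kappa\le c_0$.

Finally, $\kappa h^2\le1$ implies $\vartheta\ge\max\{h,1/\kappa\}$. Together with $\Psi\gtrsim\|N\|^2/\kappa$, this proves the last claim. ∎

**Proposition C.4.** *Suppose one worker takes $\tau$ steps from $z$, with total increments $\Delta u$ and $\Delta v$. Then, for $t\le\tau$,*

$$\mathbb E\Psi(z_t)\le(1-c\gamma)^t\Psi(z)+C\mathcal V,$$
$$\mathbb E\|\Delta u\|^2\lesssim h^2(\Psi(z)+\mathcal V),\qquad\mathbb E\|\Delta v\|^2\lesssim h^2\Lambda\Psi(z)+\mathcal V .$$

*Proof.* The first bound is Proposition C.3 with $n=1$. With Proposition C.2(b), it bounds $\mathbb E\|D_t\|^2$ and $\mathbb E\|\Delta v\|^2$ by $C(\Psi(z)+\mathcal V)$. By (5), $\|\Delta u-h\Delta v\|\lesssim\gamma\sum_t\|D_t\|$. This proves the bound on $\Delta u$, and the bound on $\Delta v$ when $\kappa h^2\ge1$.

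If $\kappa h^2\le1$, Proposition C.2(c) gives $\|\nabla F(x_t)\|^2\le2\kappa F(x_t)\lesssim\kappa\Psi(z_t)$. Sum the update of $v$ in (4). The gradient noises are martingale differences, so $\mathbb E\|\Delta v\|^2\lesssim h^2\kappa(\Psi(z)+\mathcal V)+\mathcal V$. ∎

**Proposition C.5.** *Let $\kappa h^2\le c_1$, for a small absolute constant $c_1$. Suppose that, at each step $t$, every worker's state is a common term plus $\sum_{t-2\tau\le i<t}\Gamma_{t,i}g_i^m$. Here $\Gamma_{t,i}\in\mathbb R^2$ is deterministic and $|\Gamma_{t,i}|\lesssim\gamma$. Then $\mathbb E\mathcal E_t\lesssim h^2\mathcal V$ for all $t$.*

*Proof.* Bars denote averages over workers. Since $1/\beta\le h$, we have $\mathcal E_t\lesssim h^2\operatorname{avg}|z_t^m-\bar z_t|^2$. A variance is at most the second moment about any common point, so

$$\mathcal E_t\lesssim h^2\operatorname{avg}\Big|\sum_i\Gamma_{t,i}\big(g_i^m-\nabla F(\bar x_i)\big)\Big|^2 .$$

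Split each summand into gradient noise and $\nabla F(x_i^m)-\nabla F(\bar x_i)$. This gives

$$\mathbb E\mathcal E_t\le Ch^2\mathcal V+C\kappa^2h^4\max_{i<t}\mathbb E\mathcal E_i .$$

Choose $c_1$ with $Cc_1^2\le\frac12$ and induct on $t$. ∎

*Proof of Lemma C.1.* Let $\bar z$ be the mean of the workers' states at the end of round $k$. We claim

$$\mathbb E\Psi(\bar z)\le(1-ch)\mathbb E\Psi_k+C\mathcal V(1/M+\chi).\tag{8}$$

If $\kappa h^2\le c_1$, Proposition C.5 applies, with weights $-A^jB$ on the current round. Iterating Proposition C.3 with $n=M$ proves (8). If $\kappa h^2>c_1$, then $\chi\gtrsim1$, and (8) follows from Proposition C.4 and convexity of $\Psi$.

The next server state is $\bar z+\zeta$, where $\zeta$ is conditionally centered. By independence across workers,

$$\mathbb E\|\zeta_u\|^2\le\omega\operatorname{avg}\mathbb E\|\Delta u^m\|^2,\qquad\mathbb E\|\zeta_v\|^2\le\omega\operatorname{avg}\mathbb E\|\Delta v^m\|^2 .\tag{9}$$

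By Propositions C.2(a) and C.4, adding $\zeta$ raises the expected potential by at most $C\omega(h^2\Lambda\,\mathbb E\Psi_k+\mathcal V)$. ∎

*Proof of Theorem 4.1.* If $\omega\le c\omega_*$, the factor in Lemma C.1 is at most $1-ch$, with a smaller $c$. Iterate, using $\Psi_0\le3\Delta_0$ and $\mathcal V/h=\gamma\sigma^2$. This gives $\mathbb E\Psi_K\lesssim\mathcal B$. Conclude with Proposition C.2(b,c). ∎

## D Proofs of Theorems 5.1 and 5.2(b)

We first study scalar trajectories with exact gradients and no quantization.

**Proposition D.1.** *There is an absolute constant $c_2\in(0,1)$ such that the following hold on the objective $x^2/2$ whenever $\gamma t\le c_2$.*

*(a) If $v_0=-V<0$ and $|u_0|\le V/4$, then $x_{t+1}<x_t$ and $u_{t+1}-u_t\le-\gamma V/16$.*

*(b) If $u_0=v_0=-1$, then $x_t<0$ and $u_{t+1}-u_t\ge\gamma^2t/8$.*

*Proof.* Each step moves $u$ and $v$ by at most $C\gamma\max\{|u|,|v|\}$. For small $c_2$, they stay within $V/20$ of their initial values, where $V=1$ in (b).

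In (a), this gives $D_t\le-V/2$ and $|x_t|\le2V$. Both claims follow from (4), since $h$ is small.

In (b), it gives $|D_t|\le0.1$ and $x_t\le-0.95$. Therefore

$$D_{t+1}-D_t=-\gamma\big((b+p)D_t+(1-\rho)x_t\big)\ge\gamma/2 .$$

So $D_t\ge\gamma t/2$, and (4) gives the claim. ∎

Put $n_0=\lfloor c_2/(4h)\rfloor\asymp1/h$. Fix an absolute constant $\varepsilon>0$, small enough for the next proof. We take $c_0\le\varepsilon^2$ and $\kappa\ge\varepsilon^{-2}$, and set

$$\ell=\min\{\kappa,\varepsilon^2/h^2\},\qquad f_\ell(x)=\frac{x^2}2+\frac{\ell-1}2\max\{x,0\}^2 .$$

Then $\ell\ge\varepsilon^{-2}$ and $h\ell\ge\varepsilon^2/\omega_*$.

**Proposition D.2.** *Start from $(u,v)=(1,0)$, and let $(U_n,V_n)$ be the state after $n$ rounds.*

*(a) On $f_\ell$, we have $U_n-U_{n+1}\gtrsim h\sqrt\ell$ for $n_0\le n<3n_0$, and $|U_n|\gtrsim\sqrt\ell$ for $2n_0\le n<3n_0$.*

*(b) On $\ell x^2/2$, we have $\sum_{n<n_0}(V_{n+1}-V_n)^2\gtrsim\Upsilon:=\frac{h\ell^2}{1+h\ell}$.*

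*Proof.* First consider $\ell x^2/2$. Define

$$Z=x+\mathrm i\sqrt{p/\ell}\;v,\qquad\varphi=\gamma\sqrt{p\ell},\qquad\delta=\ell^{-1/2}+h\sqrt\ell\le2\varepsilon .$$

By (4), $x^+=x+\gamma pv-\gamma(p+\rho\ell)x$ and $v^+=v-\gamma\ell x-\gamma b(v-x)$. Hence $Z^+=(1-\mathrm i\varphi)Z+\mathcal O(\varphi\delta|Z|)$. Since $\varphi\le\delta$, this is $e^{-\mathrm i\varphi}Z\,(1+\mathcal O(\varphi\delta))$. Also $Z_0=1-1/\beta$. So, for an absolute $c_3>0$,

$$|Z_t-e^{-\mathrm i\varphi t}|\le0.1\qquad\text{whenever }\varphi t\le c_3/\delta .\tag{10}$$

(a) The trajectory on $f_\ell$ agrees with this one up to the first time $t_1$ with $x_{t_1}\le0$. By (10), $\varphi t_1\le\pi$ and $|\cos\varphi t_1|\le0.2$. Thus $-3\sqrt\ell\le v_{t_1}\le-\sqrt\ell/2$. Also $u=x-D/(\beta-1)$ gives $|u_{t_1}|\le C$.

For small $\varepsilon$, we have $|u_{t_1}|\le|v_{t_1}|/4$ and $t_1/\tau\le C\varepsilon/h\le n_0$. Apply Proposition D.1(a) from time $t_1$. The query stays nonpositive, where $f_\ell(x)=x^2/2$, so $u$ falls by at least $\gamma\sqrt\ell/32$ per step through round $4n_0$. This proves the first claim. For $2n_0\le n<3n_0$, it gives $U_n\le C-n_0h\sqrt\ell/32\le-c\sqrt\ell$.

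(b) One round advances the phase by $\varphi\tau\le\varepsilon$. Group the rounds into blocks of length $\lceil2\pi/(\varphi\tau)\rceil\asymp1/(h\sqrt\ell)$. In a block where (10) holds, the values $V_n$ have range at least $\sqrt\ell$. By Cauchy–Schwarz, such a block contributes at least $ch\ell^{3/2}$ to the sum.

For a small absolute $c_4$, the first $\lfloor c_4/\delta\rfloor$ blocks satisfy (10) and end by round $n_0$, because $\delta\sqrt\ell\ge1$. For small $\varepsilon$, there are at least $c_4/(2\delta)$ of them. Finally, $h\ell^{3/2}/\delta=\Upsilon$. ∎

With exact gradients, all workers compute the same increments. Write

$$a_k=\mathbb E\|\Delta u_k\|^2,\qquad a_k'=\mathbb E\|\Delta v_k\|^2,\qquad\underline a_k=\min_{k-3n_0\le i<k}a_i .$$

**Lemma D.3.** *Let $K\ge1/h$. Suppose that $a_k\gtrsim h^2$ for $n_0\le k<4n_0$, that $a_k\ge2\underline a_k$ for $4n_0\le k<K$, and that $\mathbb E\|u_K\|^2\gtrsim h^{-2}\underline a_K$. Then $\mathbb E\|u_K\|^2\gtrsim2^{hK}$.*

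*Proof.* Induction gives $a_k\ge ch^22^{(k-4n_0)/(3n_0)}$ for $n_0\le k<K$. Now use $K\ge4n_0$ and $1/(3n_0)\ge h$. ∎

*Proof of Theorem 5.1.* Let $d=(2MK+1)^2$, and take

$$F(w)=\sum_{j=1}^df_\ell(w_j),\qquad w_0=-e_1,\qquad Q(x)=x\pm\sqrt q\,\|x\|\,e_J .$$

The sign and the index $J\in\{1,\dots,d\}$ are uniform and independent. Assumptions 2.1 and 2.2 hold, and $\Delta_0=\frac12$.

With probability at least $\frac12$, the $2MK$ indices are distinct and different from $1$. Condition on such a sequence of indices. The signs remain independent and uniform.

The local dynamics act coordinatewise, fix $(0,0)$, and are positively homogeneous. Each call to $Q$ starts a fresh coordinate, which is never perturbed again. In particular, the $M$ calls on $\Delta u_i$ start coordinates at $(\pm\sqrt q\|\Delta u_i\|/M,\,0)$. Each sign is independent of $\Delta u_i$.

Keep only these coordinates, and only those with a positive sign. With $U_n$ from Proposition D.2(a),

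$$a_k\ge\frac\omega2\sum_{n<k}(U_{n+1}-U_n)^2a_{k-1-n},\qquad\mathbb E\|u_K\|^2\ge\frac\omega2\sum_{n<K}U_n^2\,a_{K-1-n}.$$

It follows that $a_k\ge c\,\omega h\ell\,\underline a_k$ for $k\ge4n_0$, and $\mathbb E\|u_K\|^2\ge c\,\omega h\ell\cdot h^{-2}\underline a_K$.

Since $\omega h\ell\ge\varepsilon^2\omega/\omega_*$, the factor $c\,\omega h\ell$ exceeds $2$ when $\omega\ge C\omega_*$. Proposition D.1(b), applied to coordinate $1$, gives $a_k\gtrsim h^2$ for $n_0\le k<4n_0$. Apply Lemma D.3, use $F(u)\ge\frac12\|u\|^2$, and remove the conditioning. ∎

*Proof of Theorem 5.2(b).* Let $F$ have Hessian eigenvalues $1$ and $\ell$, with eigenvectors $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. Start at $w_0=-(1,1)/\sqrt2$.

The error $Q(x)-x$ has independent coordinates, with variances $qx_j^2$. So, along either eigenvector, the server's errors in $u$ and $v$ in round $k$ have second moments exactly $\omega a_k/2$ and $\omega a'_k/2$.

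Along each eigenvector, the state is the unquantized trajectory plus the linear responses to these errors. The errors are centered and pairwise uncorrelated, so their second moments add. The unquantized trajectory alone gives $a_k\gtrsim h^2$ for $n_0\le k<4n_0$, by Proposition D.1(b).

Next, keep only the errors in $u$ along the eigenvalue $\ell$. Proposition D.2(b) gives, for $k\ge n_0$,

$$a'_k\ge c\,\omega\Upsilon\min_{k-n_0\le i<k}a_i .$$

Then keep only the errors in $v$ along the eigenvalue $1$. By Proposition D.1(a), the response to a unit error has $|\Delta u|\gtrsim h$ in each of its first $2n_0$ rounds. It has $|u|\gtrsim1$ after $n$ rounds for $n_0\le n<2n_0$. Hence, for $k\ge4n_0$,

$$a_k\ge c\,\omega^2h\Upsilon\,\underline a_k,\qquad\mathbb E\|u_K\|^2\ge c\,\omega^2h\Upsilon\cdot h^{-2}\underline a_K .$$

Finally,

$$h\Upsilon=\frac{(h\ell)^2}{1+h\ell}\ge\frac{\varepsilon^4}{\omega_*^2+\omega_*}.$$

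So Lemma D.3 applies when $\omega\ge C(\omega_*+\sqrt{\omega_*})$. ∎

## E Proof of Theorem 5.2(a)

**Lemma E.1.** *Let $F$ be quadratic. The trajectory from $(u,v)$, with exact gradients and no quantization, satisfies*

$$\sum_n\|\Delta u_n\|^2\lesssim\|u\|^2+h\|v\|^2,\qquad\sum_n\big(\|\Delta v_n\|^2+h\Psi_n\big)\lesssim\Lambda\|u\|^2+\|v\|^2,$$

*where $n$ runs over all rounds.*

*Proof.* All quantities split over the eigenvectors of $F$. Consider an eigenvalue $\ell\in[1,\kappa]$, and put $\Lambda_\ell=\min\{\ell,h^{-2}\}$. The results of Appx. C apply with $\ell$ in place of $\kappa$. Here $F_\lambda(y)=\frac{\ell y^2}{2(1+\lambda\ell)}$, so

$$\Psi\asymp\|z\|_\ell^2:=\Lambda_\ell x^2+v^2\asymp\Lambda_\ell u^2+v^2 .$$

In the coordinates $(x,v)$, a step is $z^+=z+\gamma Jz$, where

$$J=\begin{pmatrix}-p-\rho\ell&p\\ b-\ell&-b\end{pmatrix},\qquad\det J\asymp\ell,\qquad-\operatorname{tr}J\asymp1+h\ell .$$

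Let $J'=(\operatorname{tr}J)I-J$, so that $J'J=(\det J)I$. In the norm $\|\cdot\|_\ell$, both $J$ and $J'$ have squared operator norm $\mathcal O(\ell^2/\Lambda_\ell)$.

Define $P(z)=\|z\|_\ell^2+\|J'z\|_\ell^2/\det J$. Then $P(z)\lesssim(\ell/\Lambda_\ell)\|z\|_\ell^2$, and

$$P(z^+)-P(z)=2\gamma(\operatorname{tr}J)\|z\|_\ell^2+\gamma^2\big(\|Jz\|_\ell^2+\det J\,\|z\|_\ell^2\big)\le-c\gamma h\ell\,\|z\|_\ell^2 .$$

The last step uses $\gamma\ell^2/\Lambda_\ell\le c_0(1+h\ell)$. Summing over steps gives $\sum_t\Psi(z_t)\lesssim\Psi_0/(\gamma h\Lambda_\ell)$.

By Proposition C.3, $\Psi$ decreases at every step. Therefore

$$\sum_n\Psi_n\le\Psi_0+\frac1\tau\sum_t\Psi(z_t)\lesssim\frac{\Psi_0}{h^2\Lambda_\ell}.$$

The contraction in Proposition C.4 also gives $\sum_n\Psi_n\lesssim\Psi_0/h$. The increment bounds there now yield

$$\sum_n(\Delta u_n)^2\lesssim\min\{h,\Lambda_\ell^{-1}\}\Psi_0\lesssim u^2+hv^2,\qquad\sum_n(\Delta v_n)^2\lesssim\Psi_0 .$$

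Sum over the eigenvectors, using $\Lambda_\ell\le\Lambda$. ∎

*Proof of Theorem 5.2(a).* If $\omega_*\ge1$, apply Theorem 4.1. Otherwise, the hypothesis gives $\omega\le c$ and $\omega^2h\Lambda\le c$.

The FedAQ trajectory is the unquantized trajectory plus the linear responses to the server's errors. Errors from different rounds are martingale differences, so second moments add. Let $S=\sum_{k<K}a_k$ and $S'=\sum_{k<K}a'_k$. Lemma E.1 and (9) give

$$S\le C\big(\|w_0\|^2+\omega S+\omega hS'\big),\qquad S'\le C\big(\Lambda\|w_0\|^2+\omega\Lambda S+\omega S'\big).$$

When $C\omega\le\frac12$ and $4C^2\omega^2h\Lambda\le\frac12$, these inequalities bound $S$ and $S'$ uniformly in $K$. Since $\Psi$ is a quadratic form, the same decomposition gives

$$h\sum_{k<K}\mathbb E\Psi_k\lesssim\Lambda\|w_0\|^2+\omega\Lambda S+\omega S' .$$

Proposition C.2(c) completes the proof. ∎

## F Proof of Theorem 4.2

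**Lemma F.1.** *In Algorithm 1, $|R|\lesssim1/h$. Throughout each round, up to its synchronization, $z^m-z^0=\sum_i\Gamma_ig_i^m$. The sum covers only the current and previous rounds. The weights are deterministic and common to all workers, and $|\Gamma_i|\lesssim\gamma$.*

*Proof.* The state $B$ has $s(B)=0$ and $D=(1-\beta^{-1})(1-h)\gamma\ge\gamma/2$. Each application of $A$ multiplies $D$ by $1-\gamma(b+p)\ge1-2\gamma$. So (5) gives $s(A^\tau B)\gtrsim\gamma^2\tau=\gamma h$, and hence $|R|\lesssim1/h$.

Put $\tilde z=z^m-z^0$, letting the server apply $A$ once per step. A local step maps $\tilde z$ to $A\tilde z-Bg^m$. A synchronization maps it to $\Pi\tilde z=\tilde z-R\,s(\tilde z)$, and $\Pi$ has operator norm $\mathcal O(1)$.

Since $s(R)=1$, the range of $\Pi$ lies in $\ker s=\operatorname{span}B$. By the definition of $R$, we have $\Pi A^\tau B=0$. Therefore

$$\Pi A^\tau\Pi=0 .$$

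So each gradient disappears from $\tilde z$ at the second synchronization after it is computed. The remaining weights are $-A^jB$ and $-A^t\Pi A^jB$, with $j,t\le\tau$. ∎

*Proof of Theorem 4.2.* Let $\Psi_k$ be the potential of the workers' mean state at the start of round $k$. Put $\mathcal G_k=\gamma\sum_{t\in\text{round }k}\mathbb E\|G_t\|^2$ and $\mathcal G_{-1}=0$. Lemma F.1 and Proposition C.5 give $\mathbb E\mathcal E_t\lesssim h^2\mathcal V$.

A synchronization changes the mean state by the conditionally centered vector

$$\zeta=R\operatorname{avg}\big[Q(s(\tilde z^m))-s(\tilde z^m)\big].$$

We have $\operatorname{avg}\|\nabla F(x_t^m)\|^2\le\|G_t\|^2+\kappa^2\mathcal E_t$. Together with $\|s(z)\|\lesssim h|z|$ and Lemma F.1, this gives

$$\mathbb E|\zeta|^2\lesssim\omega\operatorname{avg}\mathbb E|\tilde z^m|^2\lesssim\omega\big(\mathcal V+h(\mathcal G_k+\mathcal G_{k-1})+\kappa^2h^4\mathcal V\big).$$

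By Proposition C.2(a), the expected potential rises by at most $C\,\mathbb E|\zeta|^2$. Iterate Proposition C.3 over the round, keeping the gradient term in $\mathcal D$. With $\phi=c(h+1/\kappa)$,

$$\mathbb E\Psi_{k+1}\le(1-ch)\mathbb E\Psi_k-\phi\,\mathcal G_k+C\omega h(\mathcal G_k+\mathcal G_{k-1})+C\mathcal V\Big(\frac{1+q}M+\chi\Big).$$

The hypothesis on $\omega$ gives $C\omega h\le\phi/4$. Hence $Y_k=\mathbb E\Psi_k+\frac\phi2\mathcal G_{k-1}$ satisfies

$$Y_{k+1}\le(1-ch)Y_k+C\mathcal V\Big(\frac{1+q}M+\chi\Big).$$

It follows that $\mathbb E\Psi_K\lesssim\mathcal B$. After the last synchronization, $s(\bar z)=\hat s$. So Proposition C.2(c) applies to $\hat w$. ∎

## G Discussion

Quantizing FedAQ's two increments causes a real instability, though in a much smaller region than the earlier analysis excluded. This is consistent with the theorems of Youn et al., whose side conditions place them on the many-round side of the window. Predicting the momentum removes the instability for $q\lesssim M$ wherever our bounds give a speedup, and one message then suffices.

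Our thresholds are sharp only up to absolute constants, and we report no experiments. The quantizer in Theorem 5.1 is a worst case for Assumption 2.1, and its dimension grows with $M$ and $K$. It remains open whether a practical quantizer already diverges at $q/M\asymp\kappa^{-1/2}$. Theorem 5.2 shows that sparsification does so at $\kappa^{-1/4}$. Heterogeneous data, and parameter choices outside sets (1) and (2), also remain open.
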